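# Few-Point Interpolation for the Poisson Equation: The Exact Two-Level Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best two-level convergence factor obtainable with $t$ interpolation points is determined for the standard Poisson matrix on a $d$-dimensional grid of side $N$, where $d\ge2$ and $N\to\infty$ through powers of two. The cycle uses a Galerkin correction with at most $N^\theta$ coarse variables and $o(N^2)$ Gauss-Seidel sweeps. The interpolation is otherwise arbitrary. In the energy norm the best factor is $(d-r)/(d-1)$, where $r$ is $t-1+\lfloor t\theta\rfloor$ truncated to $[1,d]$. This holds at every $\theta>0$ where $r$ does not jump. In three dimensions, for example, the best three-point interpolation gives exactly $1/2$ for $\theta<1/3$, and $0$ for $\theta>1/3$. The lower bound is local, and requires nothing of the signs, sizes or positions of the weights. It is attained by nonnegative weights that sum to one.

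**Content**

1. Introduction
2. Two-Level Cycles
3. Energy of Maps with Thin Range
4. Limitations of Every $t$-Point Interpolation
5. Sharpness of the Bound
6. Concluding Remarks

## 1. Introduction

This work asks how good a two-level cycle can be when each fine point is interpolated from only a few coarse variables. Brandt's algebraic theory shows that few points often suffice for a convergence factor below one [2, §4.4]. It also gives two interpolations for the Poisson equation, using one point and two points, for which further sweeps cannot bring the factor below $1/2$ [2, §4.7]. The second example is repaired by choosing a different pair of points, and geometric information is proposed there as the general remedy [2, §5.2]. These examples concern particular interpolations. They leave open what the *best* choice of $t$ points can do.

We answer this for the $(2d+1)$-point Poisson matrix, $d\ge2$, in the limit of large grids. Let the grid have side $N$, a power of two. Allow $N^\theta$ coarse variables, a Galerkin correction, and $o(N^2)$ Gauss-Seidel sweeps. (With many more than $N^2$ sweeps, relaxation solves the problem by itself.) The smallest limiting convergence factor, in the energy norm, is then

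$$\rho_r=\frac{d-r}{d-1},\qquad r=r(\theta)=\min\{d,\ \max\{1,\ t-1+\lfloor t\theta\rfloor\}\},\tag{1.1}$$

for every $\theta>0$ at which $r(\theta)$ does not jump (Corollary 5.2).

Thus extra coarse variables can replace a missing interpolation point, but only in whole steps. Each point costs a factor $N^{1/t}$ in their number, and between steps nothing is gained. For $d=3$ the values are as follows.

| points | factor $1$ | factor $1/2$ | factor $0$ |
|---|---|---|---|
| $t=2$ | $0<\theta<1/2$ | $1/2<\theta<1$ | $\theta>1$ |
| $t=3$ | – | $0<\theta<1/3$ | $\theta>1/3$ |
| $t=4$ | – | – | $\theta>0$ |

The reason is geometric. Interpolated approximations to the $d$ coordinate functions together form a map of the domain into $\mathbb R^d$, close to the identity. After a normalization, sparsity confines its values to a limited number of $(t-1)$-dimensional planes. At the resolution of the grid, their union has dimension at most $t-1+t\theta$. For $2\le r<d$ we show that a range of dimension below $r+1$ inflates the energy at least $(d-1)/(r-1)$ times (Sec. 3), and that this constant is attained (Sec. 5).

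Without a sparsity constraint, the optimal interpolation is known to consist of generalized eigenvectors [4], [17]. The resulting lower bounds depend on the number of coarse variables but not on $t$. Livne and Brandt [15] call $t$ the *caliber*, and point out that the caliber needed for second-order interpolation grows with the dimension. Mode analyses of specified interpolations are given in [14] for calibers one and two, and in [5] for aggressive coarsening. Upper bounds for large aggregates appear in [3]. The lower bound of Ye [18] concerns variable coefficients, and construction rules that see the coefficient only locally. We know of no published determination of the optimum over all $t$-point interpolations.

Several tools are borrowed from analysis. The quadratic form of Sec. 3.1 is the one by which Lin [13] proved that $x/|x|$ minimizes energy. The use of flat cubes in Sec. 3.3 follows Jones [11]. The construction combines radial projection onto skeleta ([8]; see [16] for Sobolev maps of low rank), averaging over the centers of projection [9], and filling of space by balls [10]. Lemma 5.3 is a variant of multi-stage vector quantization [12].

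## 2. Two-Level Cycles

### 2.1 Notation

Let $\Omega\subset\mathbb Z^d$ be finite, $d\ge2$. Let $A$ be the Poisson matrix on $\Omega$, with $2d$ on the diagonal and $-1$ between neighbors. Grid functions are zero outside $\Omega$. We write $\langle e,f\rangle=e^TAf$, with norm $\|\cdot\|$, and use $|\cdot|$ for Euclidean and Frobenius norms and for volume. As in [2], put

$$E(e)=\|e\|^2,\qquad R(e)=|Ae|^2/(2d).$$

A *$t$-point interpolation* is any real matrix $I_c$, with rows indexed by $\Omega$, that has at most $t$ nonzero entries in each row. Its columns correspond to the coarse variables. It is a *regular averaging* if its entries are nonnegative and its rows sum to one.

The Galerkin correction replaces the error $e$ by $(I-\pi)e$, where $\pi$ is the $\langle\cdot,\cdot\rangle$-orthogonal projection onto the range of $I_c$. The energy it leaves is $\bar E(e)=E((I-\pi)e)$. A *cycle with $\nu$ sweeps* has the error matrix

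$$M=S_2(I-\pi)S_1,$$

where each $S_i$ is a product of at most $\nu$ Gauss-Seidel sweeps, in arbitrary orderings. Its *convergence factor* is $\|M\|$. When $S_2$ performs the steps of $S_1$ in reverse, $M$ is self-adjoint, and $\|M\|$ is also its spectral radius.

A *box of side $m$* is a translate $B\subset\Omega$ of $\{1,\dots,m-1\}^d$. We denote by $n_c(B)$ the number of coarse variables that have a nonzero weight at some point of $B$.

### 2.2 Errors left to the coarse level

**Lemma 2.1.** *If $E(e)=1$ and $\tau=(\nu R(e))^{1/2}$, then $\|M\|\ge\bar E(e)-\tau-(2\tau)^{1/2}$.*

*Proof.* Apply $S=S_1$ or $S_2$ to a vector $z$, and let $\delta^i$ be the change made by the $i$-th sweep. That sweep lowers the energy by $2d|\delta^i|^2$ [2, (3.3)]. Hence $\|S\|\le1$ and $2d\sum_i|\delta^i|^2\le E(z)$. By the Cauchy-Schwarz inequality,

$$|\langle e,z-Sz\rangle|\le|Ae|\sum_i|\delta^i|\le\tau\|z\|.$$

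In particular $\|e-S_1e\|^2\le2\langle e,e-S_1e\rangle\le2\tau$. Taking $z=(I-\pi)S_1e$ and $S=S_2$ gives

$$\langle e,Me\rangle\ge\langle e,(I-\pi)S_1e\rangle-\tau\ge\bar E(e)-(2\tau)^{1/2}-\tau.\qquad\square$$

## 3. Energy of Maps with Thin Range

### 3.1 A quadratic form

For a real $d\times d$ matrix $F$ let

$$Q(F)=(\operatorname{tr}F)^2-\operatorname{tr}(F^2),$$

so that $Q(I)=d(d-1)$. Two properties of $Q$ are needed. First,

$$Q(F)\le(r-1)|F|^2\qquad\text{if }\operatorname{rank}F\le r,\quad r\ge1.\tag{3.1}$$

Indeed, at most $r$ eigenvalues $\mu_i$ of $F$ are nonzero. Hence $Q(F)=\sum_{i\ne j}\mu_i\mu_j\le(r-1)\sum|\mu_i|^2$, and $\sum|\mu_i|^2\le|F|^2$ by Schur's inequality.

Second, for Lipschitz maps $v,w$ from a cube $D$ of side $\ell$ into $\mathbb R^d$,

$$\Big|\frac1{|D|}\int_D\big(Q(\nabla v)-Q(\nabla w)\big)\Big|\le\frac{C_d}{\ell}\,\sup|v-w|\ \sup|\nabla(v+w)|.\tag{3.2}$$

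For smooth maps the integrand is the divergence of $a\operatorname{div}b-(\nabla b)a$, where $a=v-w$ and $b=v+w$. The general case follows by mollification. Here and below, $C_d$ denotes constants that depend only on $d$.

### 3.2 Two known facts

Let $U=(0,1)^d$.

*Truncation* ([1]; [7, §6.6.3]). Let $\psi\in H^1(\mathbb R^d;\mathbb R^d)$, and let $\mathcal M$ be the maximal function of $|\nabla\psi|$. Then $\int\mathcal M^2\le C_d\int|\nabla\psi|^2$. For each $\lambda>0$ there is a $C_d\lambda$-Lipschitz map on $\mathbb R^d$ that equals $\psi$ almost everywhere on $\{\mathcal M\le\lambda\}$.

*Flatness* ([6], [11]). Let $w:\mathbb R^d\to\mathbb R^d$ be $L$-Lipschitz. Call a dyadic cube $D$ of side $\ell$ *$\varepsilon$-flat* if $w$ differs from some affine map by at most $\varepsilon\ell$ on the concentric cube $3D$. The volumes of all dyadic subcubes of $U$ that are not $\varepsilon$-flat have a sum bounded in terms of $d$, $L$ and $\varepsilon$ only.

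### 3.3 The energy theorem

We cannot apply (3.1) directly to interpolated functions. Their range is thin only when measured at one small scale, and their gradients may have full rank. The next theorem shows that this one scale is enough.

**Theorem 3.1.** *Let $1\le r\le d-1$ be an integer. Let the sequence $\psi_\alpha$ be bounded in $H^1(U;\mathbb R^d)$ and converge in $L^2$ to the identity map. Suppose that there are sets $Y_\alpha\subset U$, with $|Y_\alpha|\to1$, such that $\psi_\alpha(Y_\alpha)$ is covered by $n_\alpha$ balls of radius $s_\alpha\to0$. Assume either*

*(a) $n_\alpha=O(s_\alpha^{-a})$ for some $a<r+1$; or*

*(b) $r=d-1$ and $n_\alpha=o(s_\alpha^{-d})$.*

*Then*

$$(r-1)\liminf\int_U|\nabla\psi_\alpha|^2\ge d(d-1).$$

*In particular, no such sequence exists when $r=1$.*

*Proof.* Suppose that, along a subsequence, $(r-1)\int|\nabla\psi_\alpha|^2\le d(d-1)-4c$ with $c>0$. Put

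$$g(F)=Q(F)-(r-1)|F|^2.$$

We will find a set, of volume bounded below, on which the maps are nondegenerate at almost all scales. Such a set cannot be mapped into so few balls.

*Step 1: passing to Lipschitz maps.* Fix a small $\eta>0$, depending only on $c$ and $d$. Extend the maps boundedly to $H^1(\mathbb R^d)$. The sums $\sum_{i\ge1}4^i|\{\mathcal M>2^i\}|$ are bounded, so among a bounded number of initial terms one is as small as we wish. By truncation, along a subsequence there are a fixed $L\ge1$ and $L$-Lipschitz maps $w_\alpha$ with

$$|\{w_\alpha\ne\psi_\alpha\}|\le\eta/L^2.$$

We may assume that $w_\alpha\to w$ uniformly on $U$. Then $w$ is $L$-Lipschitz, and equals the identity outside a set of volume at most $\eta/L^2$. By (3.2),

$$\int_UQ(\nabla w_\alpha)\to\int_UQ(\nabla w)\ge d(d-1)-C_d\eta.$$

Also $\int_U|\nabla w_\alpha|^2\le\int_U|\nabla\psi_\alpha|^2+C_d\eta$. For small $\eta$ and large $\alpha$ we therefore have $\int_Ug(\nabla w_\alpha)\ge3c$.

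*Step 2: positivity at all scales.* Remove from $U$ the maximal dyadic cubes on which the mean of $g(\nabla w_\alpha)$ is at most $2c$. They contribute at most $2c$ to the integral. Since $|g(\nabla w_\alpha)|\le C_dL^2$, the remaining set has volume at least $c/(C_dL^2)$.

Intersect that set with $Y_\alpha$ and with $\{w_\alpha=\psi_\alpha\}$, and call the result $X$. If $\eta$ was small enough, then $|X|\ge c_0>0$ for all large $\alpha$. On every dyadic cube that meets $X$, the mean of $g(\nabla w_\alpha)$ exceeds $2c$.

*Step 3: flat cubes are nondegenerate.* Let $D$ meet $X$ and be $\varepsilon$-flat for $w_\alpha$, with $\varepsilon\le1$. Let $F$ be the gradient of the approximating affine map. The mean of $\nabla w_\alpha$ on $D$ is within $C_d\varepsilon$ of $F$. Hence $|F|\le C_dL$, and the mean of $|\nabla w_\alpha|^2$ is at least $|F|^2-C_d\varepsilon L$. Together with (3.2) this gives

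$$g(F)\ge2c-C_d\varepsilon L\ge c$$

for small $\varepsilon$. By (3.1) and compactness, the $(r+1)$-st singular value of $F$ is at least some $\sigma=\sigma(c,L,d)>0$.

Let $K$ be a large power of two, and fix such an $\varepsilon$ with $\varepsilon\le\sigma/(8K)$. By the flatness bound and Markov's inequality, we can discard at most half of $X$ so that each remaining point lies in at most $p$ non-flat dyadic cubes. The number $p$ does not depend on $\alpha$.

*Step 4: the preimage of one ball.* Let $Z$ be the part of $X$ mapped into one ball of radius $s=s_\alpha$. Let $J$ be the largest integer with $s\le\varepsilon K^{-J}$, and put $q=d-r-1$. We split $Z$ repeatedly, so that each piece of stage $k$ lies in a cube of side $K^{-k}$. For $k<J$ there are two cases.

Suppose first that the piece meets a flat dyadic cube $D$ of side $K^{-k}$. It then lies in $3D$, and any two of its points satisfy

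$$|F(x-y)|\le2\varepsilon K^{-k}+2s\le4\varepsilon K^{-k}.$$

Its projection on the first $r+1$ right singular directions of $F$ thus has diameter at most $K^{-k-1}/2$. Only the other $q$ directions need to be divided. This produces at most $b$ new pieces, where $b=C_dK^q$ if $q\ge1$, and $b=1$ if $q=0$.

Otherwise, every point of the piece lies in a non-flat cube of side $K^{-k}$. We then divide it into at most $K^d$ pieces.

Along any chain of nonempty pieces the second case occurs at most $p$ times. There are therefore at most $K^{dp}b^J$ final pieces, and

$$|Z|\le K^{dp}\,b^JK^{-dJ}.$$

Now $K^{-J}<Ks/\varepsilon$. If $q=0$ we obtain $|Z|=O(s^d)$. If $q\ge1$, fix $a'$ with $\max(a,0)<a'<r+1$, and let $K$ be so large that $bK^{-d}\le K^{-a'}$. We then obtain $|Z|=O(s^{a'})$. Under either hypothesis, summing over the $n_\alpha$ balls gives $|X|\to0$. This contradicts $|X|\ge c_0/2$. $\square$

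## 4. Limitations of Every $t$-Point Interpolation

The following bound involves a single box. The size and shape of the rest of the domain do not matter.

**Theorem 4.1.** *Fix integers $t\ge1$ and $1\le r\le d-1$. Consider any sequence of domains, $t$-point interpolations and cycles with $\nu$ sweeps. Suppose that the domains contain boxes $B$ of side $m\to\infty$, that $\nu=o(m^2)$, and that either*

*(a) $n_c(B)=O(m^\theta)$, where $\theta\ge0$ and $t-1+t\theta<r+1$; or*

*(b) $r=d-1$, $t\le d$ and $n_c(B)=o(m^{(d+1-t)/t})$.*

*Then $\liminf\|M\|\ge\rho_r=(d-r)/(d-1)$.*

*Proof. Step 1: slow errors.* Choose $\Lambda\to\infty$ with $\nu\Lambda/m^2\to0$. Let $\mathcal F$ be spanned by the Dirichlet eigenvectors of the box, extended by zero, whose eigenvalues are at most $\Lambda/m^2$. These are products of sines. Put $\mathcal S=A^{-1}\mathcal F$. For $e=A^{-1}f$ with $f\in\mathcal F$,

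$$|f|^2=\langle e,f\rangle\le\|e\|\,\Lambda^{1/2}|f|/m.$$

Thus $\nu R(e)/E(e)\to0$ uniformly on $\mathcal S$. If the theorem fails, Lemma 2.1 gives a subsequence and a constant $\beta<\rho_r\le1$ such that

$$\bar E(e)\le\beta E(e)\qquad\text{for all }e\in\mathcal S.\tag{4.1}$$

*Step 2: approximating a given function.* Let $\Pi$ be the $\langle\cdot,\cdot\rangle$-orthogonal projection onto $\mathcal S$. By (4.1), the self-adjoint operator $T=\Pi\pi$ on $\mathcal S$ is at least $1-\beta$. For any grid function $u$, the vector $v=\pi T^{-1}\Pi u$ lies in the range of $I_c$ and satisfies $\Pi v=\Pi u$. Also $E(v)=\langle\Pi u,T^{-1}\Pi u\rangle$. Hence

$$E(v)\le\frac{E(u)}{1-\beta},\qquad (v-u)^Tf=0\quad\text{for all }f\in\mathcal F.\tag{4.2}$$

Rescale the box to $U$. Extend grid functions linearly on the standard triangulation, which has $d!$ simplices per grid cell. Each partial derivative is then a difference quotient along a grid edge, and $\int_U|\nabla v|^2\le m^{2-d}E(v)$.

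Let $u$ be sampled from a fixed Lipschitz, piecewise smooth function with compact support in $U$. We claim that

$$\limsup\int_U|\nabla v|^2\le\frac1{1-\beta}\int_U|\nabla u|^2,\qquad v\to u\ \text{ in }L^2(U).\tag{4.3}$$

The first statement follows from (4.2). By Poincaré's inequality, $v-u$ minus its mean is then bounded in $H^1$. Orthogonality to the lowest sine product, which is positive, bounds the mean as well. So $v-u$ is precompact in $L^2$. Since $\Lambda\to\infty$, every limit point is orthogonal to all sine products, and hence vanishes.

*Step 3: a map close to an isometry.* Fix $0<\eta<1/2$ and a large integer $k$. Take a smooth $\chi$, compactly supported in $U$, with $0\le\chi\le1$ and $\chi=1$ on $U'=[\eta,1-\eta]^d$. Let $z(\xi)$ be the distance from $\xi$ to $(2/k)\mathbb Z$. Apply Step 2 to

$$u_0=\chi,\qquad u_i=\chi\,z(x_i)\quad(i=1,\dots,d),$$

obtaining $v=(v_0,\dots,v_d)$. Define $\psi=\Phi(v)$, where

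$$\Phi_i(v)=\frac{[v_i]}{\max(v_0,1-\eta)}\quad(i=1,\dots,d)$$

and $[\,\cdot\,]$ is truncation to $[-2/k,2/k]$. The map $\Phi$ is bounded and Lipschitz. Since $0\le z\le1/k$ and $|z'|=1$, (4.3) gives

$$\limsup\Big(\int_U|\nabla\psi|^2\Big)^{1/2}\le\frac1{1-\eta}\Big(\frac d{1-\beta}\Big)^{1/2}+\frac Ck,\tag{4.4}$$

with $C$ independent of $k$. On each cube of the $1/k$-grid contained in $U'$, the maps $\psi$ converge in $L^2$ to the isometry $(z(x_1),\dots,z(x_d))$.

*Step 4: its range is thin.* Write $n_c=n_c(B)$. Each coarse variable carries a vector in $\mathbb R^{d+1}$, made of its values in the coarse representations of $v_0,\dots,v_d$. At a grid point of $B$, the vector $v$ is a combination of at most $t$ of these. It therefore lies in one of at most $n_c^{\,t}$ subspaces of dimension at most $t$.

Let $v^\circ(x)$ be the value of $v$ at the grid point nearest to $x$. Then $\int_U|v-v^\circ|^2=O(m^{-2})$. Put $s=\omega/m$, where $\omega\to\infty$ slowly. Outside a subset of $U'$ of volume $o(1)$ we have

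$$|v-v^\circ|\le s,\qquad v_0^\circ>1-\eta,\qquad|v_i^\circ|<2/k\quad(i\ge1).$$

At such points $\Phi(v^\circ)=(v_1^\circ,\dots,v_d^\circ)/v_0^\circ$. This lies in a bounded part of one of $n_c^{\,t}$ affine planes of dimension at most $t-1$. The corresponding values of $\psi$ are thus covered by $O(n_c^{\,t}s^{1-t})$ balls of radius $s$.

If $\omega$ grows slowly enough, hypotheses (a) and (b) imply the respective hypotheses of Theorem 3.1. Apply that theorem on each small cube, after rescaling and undoing the isometry. Summation gives

$$(r-1)\liminf\int_U|\nabla\psi|^2\ge d(d-1)(1-2\eta-2/k)^d.$$

Combine this with (4.4), and let $k\to\infty$ and then $\eta\to0$. The result is $(r-1)/(1-\beta)\ge d-1$, which contradicts $\beta<\rho_r$. $\square$

Step 4 already discards a set of volume $o(1)$. The theorem therefore remains true if $o(m^d)$ points of the box have arbitrary interpolation rows, not counted in $n_c(B)$. The rows outside the box may also be arbitrary.

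## 5. Sharpness of the Bound

We first map space into an $r$-dimensional polyhedron, at nearly the energy cost required by Theorem 3.1. Linear interpolation on that polyhedron uses $r+1$ points. We then reduce this number to $t$ by adding coarse variables.

### 5.1 Removing one dimension

**Lemma 5.1.** *Let $q\ge3$ and $\kappa>(q-1)/(q-2)$. There is a map $p$ of $[0,1]^q$ into a finite $(q-1)$-dimensional polyhedron in $[0,1]^q$, defined and locally Lipschitz outside a finite set, such that $p$ is the identity on the boundary and $\int|\nabla p|^2\le q\kappa$.*

*Proof.* On the unit ball, the map $x/|x|$ has squared gradient $(q-1)/|x|^2$, whose mean is $q(q-1)/(q-2)$. Choose finitely many disjoint closed balls in the open cube, leaving a volume less than $\eta$.

Replace the balls by inscribed convex polytopes. Let $p_1$ be radial projection onto the boundary inside each polytope, and the identity elsewhere. As the polytopes approach the balls, the gradients of their gauge functions converge almost everywhere, and the energies converge by domination. We may thus assume that the polytopes still leave a volume less than $\eta$, and that the energy of $p_1$ inside them is at most $q(q-1)/(q-2)+\eta$. We may also assume that $|\nabla p_1|\le C_q$ outside the concentric balls of half the radius.

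Divide the unit cube into small cubes, and select those not contained in a polytope. For a fine division, the selected cubes have total volume below $2\eta$ and avoid the half-balls. Let $p_2$ project each selected cube radially onto its boundary, and be the identity elsewhere.

The map $p=p_1\circ p_2$ takes its values in the boundaries of the polytopes and of the selected cubes. Its energy on the selected cubes is at most $C_q\eta$, and elsewhere $p=p_1$. Taking $\eta$ small proves the lemma. $\square$

### 5.2 An isotropic map into $r$ dimensions

Let $G$ be the group generated by reflections in the planes $x_i=x_j$ and in the *walls* $x_i\in\mathbb Z$. It contains the translations by $2\mathbb Z^d$. The images of the simplex

$$\Delta=\{0\le x_1\le\dots\le x_d\le1\}$$

under $G$, called *chambers*, triangulate $\mathbb R^d$. Each orbit of $G$ meets $\Delta$ exactly once.

**Lemma 5.2.** *Let $2\le r\le d$ and $\delta>0$. There is a locally finite, $G$-invariant simplicial complex $\mathcal K\subset\mathbb R^d$ of dimension at most $r$, each simplex lying in a chamber, and a map $\Psi\in H^1_{\rm loc}$ with values in $\mathcal K$, such that:*

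*(i) $\Psi$ commutes with $G$ and maps each chamber into itself;*

*(ii) all points within some fixed distance of a wall are mapped into that wall;*

*(iii) the mean of $\nabla\Psi\nabla\Psi^T$ over a period is $\mu I$, with $\mu\le\frac{d-1}{r-1}+\delta$.*

*Proof.* The barycentric coordinates $\lambda_k$ of a periodic complex are Lipschitz functions. For small $\eta$, let $\Theta_\eta$ be the map that replaces them by

$$(\lambda_k-\eta)_+\Big/\sum_l(\lambda_l-\eta)_+.$$

It maps each simplex into itself, and its Lipschitz constant stays bounded as $\eta\to0$. Where all coordinates of a simplex are at least $\eta$, it is a homothety with ratio tending to one. It sends the rest of that simplex into its boundary.

We use descending induction on the dimension. In dimension $d$, take the complex of chambers and $\Psi=\Theta_\eta$. The mean of $|\nabla\Psi|^2$ tends to $d$ as $\eta\to0$. Property (ii) holds because, within distance $\eta$ of a wall, the vertices off the wall have coordinates at most $\eta$.

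Suppose that $\Psi$ and $\mathcal K$ have been constructed in dimension $q\ge3$. In the plane of each $q$-simplex $\sigma\subset\Delta$, lay a lattice of cubes of side $\varepsilon$, with uniformly random rotation and translation. Let $P$ act as a scaled copy of $p$ on each cube contained in the relative interior of $\sigma$, and as the identity elsewhere. Extend $P$ by symmetry, and put

$$\Psi'=\Theta_{C\varepsilon}\circ P\circ\Psi.$$

Here $C$ is so large that every point of $\sigma$ outside the cubes used has a coordinate below $C\varepsilon$. The values of $\Psi'$ in $\Delta$ then lie in a finite polyhedron of dimension at most $q-1$. Triangulating it and reflecting gives the new complex. Since $P$ and $\Theta_{C\varepsilon}$ map every simplex into itself, (i) and (ii) persist.

It remains to estimate the energy. On almost every line parallel to an axis, $\Psi$ is absolutely continuous. The image of such a line has zero $q$-dimensional volume, so it almost surely misses the singular points of $P$. Thus $\Psi'$ is almost surely absolutely continuous on almost all such lines, and its derivatives are given by the chain rule.

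For almost every $x$, each derivative $\xi=\partial_i\Psi(x)$ is tangent to the open simplex containing $y=\Psi(x)$. If that simplex has dimension below $q$, then $P$ is the identity on it. Otherwise, the position of $y$ in its lattice cube and the direction of $\xi$ relative to that cube are uniform and independent. The expectation of $|\nabla P(y)\xi|^2$ is then at most $(\kappa+1)|\xi|^2$. It is at most $\kappa|\xi|^2$ once $\varepsilon\sqrt q$ is less than the distance from $y$ to the boundary of the simplex.

By dominated convergence, the expected energy of $\Psi'$ per period is at most $\kappa$ times that of $\Psi$, plus $o(1)$ as $\varepsilon\to0$. Choose a realization that does not exceed the expectation. It belongs to $H^1_{\rm loc}$.

After the steps $q=d,\dots,r+1$, the mean of $|\nabla\Psi|^2$ is at most

$$d\prod_{q=r+1}^d\frac{q-1}{q-2}=d\,\frac{d-1}{r-1},$$

up to an arbitrarily small excess. By (i), the mean of $\nabla\Psi\nabla\Psi^T$ commutes with all signed permutations. It is therefore a multiple of $I$, and (iii) follows by taking the trace. $\square$

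### 5.3 Trading interpolation points for coarse variables

**Lemma 5.3.** *Let $X\subset\mathbb R^q$ be bounded, $t\ge1$, and $j=\max(0,q+1-t)$. For each $0<\varepsilon<1$ there are at most $C(X,t)\,\varepsilon^{-j/t}$ points of $\mathbb R^q$ such that every $x\in X$ is within $\varepsilon$ of a convex combination of at most $t$ of them.*

*Proof.* If $j=0$, take the vertices of a simplex containing $X$. Otherwise write $x=(x',x'')\in\mathbb R^{t-1}\times\mathbb R^j$. Choose a simplex with vertices $b_1,\dots,b_t\in\mathbb R^{t-1}$, so large that every $x'$ has barycentric coordinates $w_i\ge1/(2t)$. Define $h$ by $\sqrt j\,h^t=\varepsilon$, and take the points

$$(b_i,\zeta),\qquad\zeta\in h^i\mathbb Z^j,\quad|\zeta|\le Ch^{i-1},\quad i=1,\dots,t.$$

Their number is $O(h^{-j})$.

Given $x$, put $z_0=x''$. Let $\zeta_i$ be a point of $h^i\mathbb Z^j$ nearest to $z_{i-1}/w_i$, and put $z_i=z_{i-1}-w_i\zeta_i$. Then $|z_i|\le\sqrt j\,h^i$, and $|\zeta_i|\le Ch^{i-1}$ for a suitable $C$. The combination $\sum w_i(b_i,\zeta_i)$ differs from $x$ by $|z_t|\le\varepsilon$. $\square$

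Each of the $t$ points thus supplies one digit of the missing coordinates. This is the source of the exponent $1/t$.

### 5.4 The interpolation

The next estimate has the $E$–$R$ form proposed in [2, §5.3], with an additional multiple of $E$.

**Theorem 5.1.** *Let $t\ge1$, $2\le r\le d$, $j=\max(0,r+1-t)$ and $\delta>0$. There is a constant $C=C(d,t,\delta)$ with the following property. If $m\ge C$ and $N$ is a multiple of $2m$, then $\Omega=\{1,\dots,N-1\}^d$ has a $t$-point regular averaging, with at most $C(N/m)^dm^{j/t}$ coarse variables, such that*

$$\bar E(e)\le(\rho_r+\delta)E(e)+Cm^2R(e)\qquad\text{for all }e.\tag{5.1}$$

*Proof.* Fix $\Psi$ and $\mathcal K$ from Lemma 5.2. Constants $C$ in this proof may depend on them and on $t$, but not on $m$, $N$ or the small parameter $\varepsilon$ used below.

*Step 1: sampling.* For a shift $s\in(0,1)^d$ put

$$y(x)=m\,\Psi\big((x+s)/m\big),\qquad x\in\mathbb Z^d.$$

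Then $y(x)-x$ has period $2m$ and is bounded by $Cm$. Let $D_i$ denote forward differences, and let $T_s$ be the mean of $\sum_iD_iy\,(D_iy)^T$ over a period.

The average over $s$ of $|T_s-\mu I|$ tends to zero as $m\to\infty$. For smooth maps the corresponding statement is the convergence of Riemann sums. It extends to $\Psi$ by approximation in $H^1$, because the mean square of a difference quotient, averaged over $s$, is at most that of the derivative. For large $m$ we can therefore fix $s$ with

$$T_s\le(\mu+\delta)I,\tag{5.2}$$

while avoiding all exceptional null sets of $\Psi$. By (ii), if $x$ lies on a boundary plane of $[0,N]^d$, then so does $y(x)$.

*Step 2: the weights.* In the plane of each simplex of $m\mathcal K$ near the domain, take the points given by Lemma 5.3 for absolute accuracy $\varepsilon$. There are at most $C(m/\varepsilon)^{j/t}$ of them per simplex. Assign one coarse variable to each.

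For $x\in\Omega$, let $\sigma(x)$ be the smallest simplex containing $y(x)$. The lemma gives a convex combination $\hat y(x)$ of at most $t$ of the points chosen for $\sigma(x)$, with $|\hat y(x)-y(x)|\le\varepsilon$. Its coefficients form row $x$ of $I_c$.

*Step 3: smooth errors.* Split the sine expansion of $e$ as $e=u+e'$, where $u$ contains the frequency vectors of length at most $\varepsilon/m$. Then

$$E(u)\le E(e),\qquad|Au|^2\le(\varepsilon/m)^2E(u),\qquad E(e')\le C(m/\varepsilon)^2R(e).\tag{5.3}$$

Regard $u$ as a trigonometric polynomial on $\mathbb R^d$. Divide $[0,N)^d$ into cells $\Gamma$ of side $2m$. Let $g_\Gamma$ be $\nabla u$ at the center of $\Gamma$. Let $a_\Gamma$ be the maximum of $|\nabla u|+(m/\varepsilon)|\nabla^2u|$ on the concentric cube $3\Gamma$. Each differentiation of $u$ multiplies its $L^2$ norm over a period by at most $\varepsilon/m$. Sobolev's inequality on the cells, and the relation $D_iu=(g_\Gamma)_i+O(\varepsilon a_\Gamma)$ on $\Gamma$, therefore give

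$$\sum_\Gamma|\Gamma|a_\Gamma^2\le CE(u),\qquad\sum_\Gamma|\Gamma||g_\Gamma|^2\le(1+C\varepsilon)E(u).\tag{5.4}$$

Let $f$ be linear on each simplex of $m\mathcal K$ and equal to $u$ at the vertices. Put $v(x)=f(y(x))$. This vanishes on the boundary planes, since the smallest simplex containing a point of a wall lies in that wall.

Near $\Gamma$, the difference between $f$ and the linear Taylor polynomial of $u$ at the center has vertex values at most $C\varepsilon ma_\Gamma$. Its Lipschitz constant there is at most $C\varepsilon a_\Gamma$. Hence, for $x\in\Gamma$,

$$|D_iv-g_\Gamma\cdot D_iy|\le C\varepsilon a_\Gamma|D_iy|.$$

Summing, and using (5.2) and (5.4), we obtain $E(v)\le(\mu+\delta+C\varepsilon)E(u)$.

Give each coarse variable of a simplex $\sigma$ the value, at its point, of the affine extension of $f|_\sigma$. The interpolant $\hat v(x)$ is then the value of this extension at $\hat y(x)$, with $\sigma=\sigma(x)$. On $\Gamma$ we have $|\hat v-v|\le C\varepsilon a_\Gamma$ and $|\hat v-u|\le Cma_\Gamma$. Since $A\le4dI$, (5.3) and (5.4) yield

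$$E(\hat v)\le(\mu+\delta+C\varepsilon)E(u),$$

$$\langle\hat v,u\rangle=E(u)+(\hat v-u)^TAu\ge(1-C\varepsilon)E(u).$$

The Galerkin correction is at least as good as correction by the best multiple of $\hat v$. For a small fixed $\varepsilon$, therefore,

$$\bar E(u)\le E(u)-\frac{\langle\hat v,u\rangle^2}{E(\hat v)}\le(\rho_r+3\delta)E(u).$$

Finally, $\bar E(e)\le(1+\delta)\bar E(u)+(1+1/\delta)E(e')$. With (5.3) this proves (5.1), after renaming $\delta$. $\square$

**Corollary 5.1.** *For this interpolation, the cycle with $\nu$ lexicographic sweeps before the correction and $\nu$ reversed sweeps after it satisfies*

$$\|M\|\le\rho_r+\delta+Cm^2/(4\nu).$$

*Proof.* For this matrix and ordering, Theorems 3.2 and 3.3 of [2] give $4R^1\le E^0-E^1\le4R^0$. Here the superscripts $0$ and $1$ denote values before and after one sweep. Hence $R$ never increases, and $4\nu R(S_1e)\le E(e)$. Since $S_2$ is the adjoint of $S_1$, we have $\|M\|=\max\bar E(S_1e)/E(e)$. Now apply (5.1). $\square$

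### 5.5 The exact factor

**Corollary 5.2.** *Let $d\ge2$ and $t\ge1$, and let $\theta>0$ be a point at which $r(\theta)$ in (1.1) does not jump. On the grids $\{1,\dots,N-1\}^d$, with $N$ running through the powers of two, consider all sequences of cycles with $t$-point interpolation, at most $N^\theta$ coarse variables and $o(N^2)$ sweeps. Every such sequence has $\liminf\|M\|\ge\rho_{r(\theta)}$. Some such sequence, using regular averagings, has $\|M\|\to\rho_{r(\theta)}$.*

*Proof.* Put $r=r(\theta)$. If $r<d$, then $t-1+t\theta<r+1$, and the lower bound is Theorem 4.1(a) with $B=\Omega$. If $r=d$ it is trivial.

If $r=1$, attainment follows from $\|M\|\le1$. If $r\ge2$, then $\theta>j/t$, since $\theta$ is positive and is not a jump. Choose $0<\gamma<1$ with $\gamma d+j/t<\theta$. In Theorem 5.1 let $m$ be a power of two comparable to $N^{1-\gamma}$, and take $\nu=Nm$. For large $N$ there are at most $N^\theta$ coarse variables. Also $\nu=o(N^2)$ and $m^2/\nu\to0$. Apply Corollary 5.1, letting $\delta\to0$ slowly. $\square$

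For $2\le t\le d$, the last jump is located up to constant factors. If the number of coarse variables is $o(N^{(d+1-t)/t})$, Theorem 4.1(b) keeps the limiting factor at $1/(d-1)$ or above. If the allowed number divided by $N^{(d+1-t)/t}$ tends to infinity, the construction above gives the limit zero, by letting $N/m$ grow slowly.

**Example 5.1.** Take two-point interpolation for the 5-point equation, as in Example 4.3 of [2]. With $o(N^{1/2})$ coarse variables and $o(N^2)$ sweeps, the factor tends to one, whichever pairs and weights are chosen. With any budget of larger order than $N^{1/2}$, it can be made to tend to zero.

**Example 5.2.** Let the coarse level have $n^\gamma$ variables, where $n$ is the number of fine unknowns and $0<\gamma<1/t$. Then $\theta=\gamma d$, and the value (1.1) tends to $1-t\gamma$ as $d\to\infty$. With $d+1$ points and the same budget, the value is zero. So for any fixed $t$ there are positive-type matrices and coarse-level sizes for which the restriction to $t$ points turns an arbitrarily fast cycle into an arbitrarily slow one.

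## 6. Concluding Remarks

### 6.1 Role of geometry

Theorem 4.1 does not ask how the interpolation was found, so geometric information cannot overcome it. When the coarse level is small enough, the $d+1$ points of linear interpolation are necessary for factors tending to zero. The convexity recommended in [2, §5.2], on the other hand, costs nothing in the limit: negative weights do not improve (1.1).

### 6.2 Scope

The obstruction concerns aggressive coarsening. At any fixed coarsening ratio, Theorem 5.1 with $t=2$ and $r=d$ gives as small a factor as desired, with a number of sweeps independent of $N$.

The construction is meant to establish sharpness. Its constants are not estimated, its coarse variables are not chosen as a subset of the fine ones, and its sweeps are many.

The lower bound extends to SOR with a fixed parameter in $(0,2)$, and to Jacobi relaxation with a fixed parameter in $(0,1)$. Lemma 2.1 needs only that each sweep lowers the energy by at least a fixed multiple of $|\delta^i|^2$. Rescaled coarse-level corrections and Krylov acceleration are not covered.

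### 6.3 Open cases

We have not determined the best factor at the jumps of (1.1), or the rate at which the limits are approached. For non-symmetric cycles we have bounded the energy norm only, and the spectral radius may be smaller.
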